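# A Short Proof of the Aggregation Bound for Target-Shifted Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Shui et al. (2021) bound the target risk in multi-source domain adaptation by label-reweighted source risks and class-conditional Wasserstein distances, all computed from samples. Their proof relies on Rademacher complexity and on convergence rates of empirical measures in Wasserstein distance. We show that neither is needed. The Wasserstein term is the same for every hypothesis, so it suffices to test one worst-case hypothesis, chosen before the target sample is drawn. After this step only the source label frequencies remain to be controlled. The proof uses the bounded differences inequality twice and no other external theorem. It recovers the four leading terms with their original constants and gives an explicit remainder that depends on neither the dimension nor the complexity of the hypothesis family.

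## 1. Introduction

Multi-source domain adaptation (DA) combines labeled data from sources $\mathcal S_1,\dots,\mathcal S_T$ to predict on a target $\mathcal T$. When both the label distributions and the class-conditional distributions vary across domains, the weight given to a source should account for both changes. Theorem 1 of Shui et al. (2021) provides a risk bound of this kind, and their algorithm chooses the source weights by optimizing it.

The original proof first establishes an inequality between population quantities and then estimates each of them:

- The source risks require symmetrization and Rademacher complexity.
- The Wasserstein distances require the convergence theorem of Weed and Bach (2019), applied to every class of every domain.
- The target label distribution requires a further concentration and Rademacher argument.

In this work, we instead split the loss into its class-wise mean on a source sample and a residual. The mean depends on a data point only through its label, so reweighting handles it. The residual needs only a one-sided estimate, which can be checked on a single function. This has two benefits.

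**Elementary Proof** All three estimates above are replaced by a deviation bound for one average and a variance bound for label frequencies. The complete proof is in Appendix A.

**Explicit Remainder** The remainder decays as the inverse square root of the sample sizes, in any dimension, even when the family contains every $K$-Lipschitz hypothesis.

## 2. Related Work

**Wasserstein Bounds in DA** are commonly proved for populations and transferred to samples by the triangle inequality and a convergence rate (Redko et al., 2017; Shen et al., 2018). Shui et al. (2021) follow this route, and we know of no other proof of their theorem. The form of the multi-source fluctuation term goes back to Ben-David et al. (2010). The closest approach to ours is that of Naram et al. (2025), who treat partial DA by transporting directly between empirical measures. Our inequality (2) is of the same type. They then reach the population risk through a PAC-Bayes bound, at the price of a Kullback–Leibler complexity term. Our passage to the population needs no such term.

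**One-Sided Estimation** rests on the classical observation that an empirical supremum dominates the empirical value at a population maximizer. This yields confidence bounds in stochastic programming (Mak et al., 1999) and explains the known positive bias of plug-in Wasserstein distances (see Papp and Sherlock, 2022). Choosing a witness from one sample and testing it on an independent one is also a step in the symmetrization lemma of Vapnik and Chervonenkis (1971). Our contribution is to apply these ideas to the loss centered at its empirical source class means. The estimate we use for label frequencies is the standard multinomial one, as in Weed and Bach (2019, Proposition 4).

## 3. Problem Setup and Main Theorem

Let $\mathcal X$ be a subset of a Euclidean space and $\mathcal Y$ a finite label set. The loss $\ell$ is $L$-Lipschitz with values in $[0,L_{\max}]$. Every scoring function $h:\mathcal X\times\mathcal Y\to\mathbb R$ in the family $\mathcal H$ is $K$-Lipschitz in $x$ for each $y$. The target risk is $R_{\mathcal T}(h)=\mathbb E_{\mathcal T}\,\ell(h(x,y))$.

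We observe $N_{\mathcal S_t}$ labeled points from each $\mathcal S_t$ and $N_{\mathcal T}$ from $\mathcal T$, all drawn independently. Their empirical distributions are $\hat{\mathcal S}_t$ and $\hat{\mathcal T}$. Put
$$N=\sum_tN_{\mathcal S_t},\qquad \beta_t=N_{\mathcal S_t}/N,\qquad N_{\min}=\min_tN_{\mathcal S_t}.$$
The label ratios $\alpha_t(y)=\mathcal T(y)/\mathcal S_t(y)$ are finite, with $0/0=0$. We write $d=\max_{t,y}\alpha_t(y)\ge1$ for the quantity $d_\infty^{\sup}$ of Shui et al. For an estimate $\hat\alpha_t\in\mathbb R^{\mathcal Y}$, define
$$\hat R^{\hat\alpha_t}_{\mathcal S_t}(h)=\mathbb E_{\hat{\mathcal S}_t}\big[\hat\alpha_t(y)\,\ell(h(x,y))\big],\qquad
\hat W_t=\mathbb E_{y\sim\hat{\mathcal T}(y)}W_1\big(\hat{\mathcal T}(x|y)\,\|\,\hat{\mathcal S}_t(x|y)\big).$$
Here $W_1$ is the infimum of $\mathbb E\|x-x'\|_2$ over couplings. If label $y$ is absent from sample $t$, we let $\hat{\mathcal S}_t(x|y)$ be any fixed distribution, such as a point mass. The proof does not depend on this choice.

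A vector of source weights $\boldsymbol\lambda$ satisfies $\boldsymbol\lambda[t]\ge0$ and $\sum_t\boldsymbol\lambda[t]=1$. Finally, let $B=\min\{L_{\max},\,LK\operatorname{diam}\mathcal X\}$, with $B=L_{\max}$ if $\mathcal X$ is unbounded.

**Theorem 1.** *Fix source weights $\boldsymbol\lambda$ and $\delta\in(0,1)$. With probability at least $1-2\delta$, simultaneously for all $h\in\mathcal H$ and all $\hat\alpha_1,\dots,\hat\alpha_T$,*
$$
\begin{aligned}
R_{\mathcal T}(h)\le{}&\underbrace{\sum_t\boldsymbol\lambda[t]\hat R^{\hat\alpha_t}_{\mathcal S_t}(h)}_{\rm(I)}
+\underbrace{L_{\max}\,d\sqrt{\sum_t\frac{\boldsymbol\lambda[t]^2}{\beta_t}}\sqrt{\frac{\log(1/\delta)}{2N}}}_{\rm(II)}\\
&+\underbrace{LK\sum_t\boldsymbol\lambda[t]\hat W_t}_{\rm(III)}
+\underbrace{L_{\max}\sup_t\|\alpha_t-\hat\alpha_t\|_2}_{\rm(IV)}+\mathrm{Comp},
\end{aligned}
$$
*where*
$$\mathrm{Comp}=B\sqrt{\frac{2\log(T/\delta)}{N_{\mathcal T}}}+\frac{L_{\max}}2\sqrt{\frac{|\mathcal Y|\,d}{N_{\min}}}.$$

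**Discussions** (1) Terms (I)–(IV) are exactly those of Shui et al. Their theorem asserts the inequality with probability $1-4\delta$ and with a remainder that decreases as the sample sizes grow, for fixed $\delta$ and $\mathcal H$. Our remainder is deterministic and decreases to zero, so Theorem 1 implies theirs.

(2) No rate is lost relative to the particular remainder in their appendix. Class counts are at most sample sizes, so its confidence terms alone are at least
$$\sqrt{\tfrac12\log(2T|\mathcal Y|/\delta)}\,\big(N_{\min}^{-1/2}+N_{\mathcal T}^{-1/2}\big).$$
Our whole remainder is at most a multiple of this, with a factor depending only on $L_{\max}$, $|\mathcal Y|$ and $d$. Their remainder also contains a Rademacher complexity and the Weed–Bach rates, which have order $m^{-1/s}$ for a class with $m$ points and a dimension parameter $s>2$. Ours contains neither. This is a comparison of orders, since the original remainder has unspecified constants.

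(3) The dimension disappears because the theorem does not require $\hat W_t$ to be close to its population value. An overestimate only enlarges the right-hand side. We need only exclude an underestimate, and one test function suffices for that.

(4) This step uses two features of the setting: the target sample is independent of the source samples, and (III) does not depend on $h$. Like the original Theorem 1, the result makes no claim about distances computed in an embedding learned from the same data.

## 4. Extension to Data-Dependent Weights

The original proof fixes $\boldsymbol\lambda$ before sampling, as does Theorem 1. The original statement can also be read as holding for all $\boldsymbol\lambda$ on one event, which is what is needed when the weights are learned. A short additional argument, given in Appendix B, proves this reading with (I)–(IV) unchanged.

**Theorem 2.** *Add $L_{\max}\,d\sqrt{T/(2N_{\min})}$ to $\mathrm{Comp}$. Then, with probability at least $1-2\delta$, the inequality of Theorem 1 holds simultaneously for all $h\in\mathcal H$, all $\hat\alpha_1,\dots,\hat\alpha_T$ and all source weights $\boldsymbol\lambda$.*

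## 5. Conclusion

The aggregation bound for target-shifted sources follows from centering the loss at its source class means and testing one hypothesis per source on the target sample. The argument needs no complexity measure and no theory of empirical Wasserstein convergence, and it makes the remainder explicit.

## Appendix A. Proof of Theorem 1

We use the bounded differences inequality (McDiarmid, 1989). If $F$ is a function of independent variables, and changing the $i$-th variable changes $F$ by at most $c_i$, then for every $u>0$,
$$\mathbb P\Big(F>\mathbb EF+\sqrt{\tfrac u2\textstyle\sum_ic_i^2}\Big)\le e^{-u}.\tag{BD}$$

**Proof idea** Define the class mean on source sample $t$ and the residual by
$$b_{t,h}(y)=\mathbb E_{x'\sim\hat{\mathcal S}_t(x|y)}\,\ell(h(x',y)),\qquad r_{t,h}(x,y)=\ell(h(x,y))-b_{t,h}(y).$$
Then $0\le b_{t,h}\le L_{\max}$ and $|r_{t,h}|\le B$, and for every $t$,
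$$R_{\mathcal T}(h)=\mathbb E_{\mathcal T}\,r_{t,h}+\sum_y\mathcal T(y)\,b_{t,h}(y).\tag{1}$$
The first summand gives (III). The second gives (I), (II) and (IV).

### A.1 Bounding the residual

**Lemma 1.** *Let $\varepsilon=B\sqrt{2\log(T/\delta)/N_{\mathcal T}}$. With probability at least $1-\delta$, we have $\mathbb E_{\mathcal T}\,r_{t,h}\le LK\hat W_t+\varepsilon$ for all $t$ and all $h\in\mathcal H$.*

*Proof.* Integrate $\ell(h(x,y))-\ell(h(x',y))\le LK\|x-x'\|_2$ against a coupling of $\hat{\mathcal T}(x|y)$ and $\hat{\mathcal S}_t(x|y)$. Take the infimum over couplings and average over $y\sim\hat{\mathcal T}(y)$. This gives, for every realization of the samples,
$$\mathbb E_{\hat{\mathcal T}}\,r_{t,h}\le LK\hat W_t\qquad\text{for all }h\in\mathcal H.\tag{2}$$

Fix $t$ and let $\Gamma_t=\sup_{h\in\mathcal H}\mathbb E_{\mathcal T}\,r_{t,h}$. This is a function of source sample $t$ alone. It is measurable, since for fixed labels it is Lipschitz in the sample points.

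Condition on that sample. Given $\eta>0$, choose $h^\star$ with $\mathbb E_{\mathcal T}\,r_{t,h^\star}\ge\Gamma_t-\eta$. By (2),
$$\Gamma_t-\eta-LK\hat W_t\le\mathbb E_{\mathcal T}\,r_{t,h^\star}-\mathbb E_{\hat{\mathcal T}}\,r_{t,h^\star}.$$
The function $r_{t,h^\star}$ is now fixed, and the target points are still i.i.d. from $\mathcal T$. So the right-hand side has mean zero, and changing one target point changes it by at most $2B/N_{\mathcal T}$. By (BD), it exceeds $\varepsilon$ with probability at most $\delta/T$.

Letting $\eta\downarrow0$ and then averaging over the source sample gives $\mathbb P(\Gamma_t>LK\hat W_t+\varepsilon)\le\delta/T$. A union bound over $t$ completes the proof. $\square$

### A.2 Bounding the class means

Let
$$Z_t=\sum_y\alpha_t(y)\big(\mathcal S_t(y)-\hat{\mathcal S}_t(y)\big)_+,$$
which depends only on the labels in sample $t$. We have $\mathcal T(y)=\alpha_t(y)\mathcal S_t(y)$ and $\hat R^{\hat\alpha_t}_{\mathcal S_t}(h)=\sum_y\hat\alpha_t(y)\hat{\mathcal S}_t(y)b_{t,h}(y)$. Hence, for all $h$ and $\hat\alpha_t$,
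$$
\begin{aligned}
\sum_y\mathcal T(y)b_{t,h}(y)-\hat R^{\hat\alpha_t}_{\mathcal S_t}(h)
&=\sum_y\Big[\alpha_t(y)\big(\mathcal S_t(y)-\hat{\mathcal S}_t(y)\big)+\big(\alpha_t(y)-\hat\alpha_t(y)\big)\hat{\mathcal S}_t(y)\Big]b_{t,h}(y)\\
&\le L_{\max}Z_t+L_{\max}\|\alpha_t-\hat\alpha_t\|_2 .
\end{aligned}\tag{3}
$$

The variable $\mathcal S_t(y)-\hat{\mathcal S}_t(y)$ is centered and has variance at most $\mathcal S_t(y)/N_{\mathcal S_t}$. The expected positive part of a centered variable is half its expected absolute value, and hence at most half its standard deviation. Since $\sum_y\alpha_t(y)^2\mathcal S_t(y)=\sum_y\alpha_t(y)\mathcal T(y)\le d$, Cauchy–Schwarz gives
$$\mathbb EZ_t\le\frac12\sum_y\alpha_t(y)\sqrt{\frac{\mathcal S_t(y)}{N_{\mathcal S_t}}}\le\frac12\sqrt{\frac{|\mathcal Y|\,d}{N_{\min}}}.\tag{4}$$

Changing one label in sample $t$ raises one summand of $Z_t$ and lowers another, each by an amount in $[0,d/N_{\mathcal S_t}]$. So $Z_t$ changes by at most $d/N_{\mathcal S_t}$. Thus (BD) applies to $\sum_t\boldsymbol\lambda[t]Z_t$ with
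$$\sum_ic_i^2=d^2\sum_t\frac{\boldsymbol\lambda[t]^2}{N_{\mathcal S_t}}=\frac{d^2}N\sum_t\frac{\boldsymbol\lambda[t]^2}{\beta_t}.$$
Together with (4), it shows that with probability at least $1-\delta$,
$$L_{\max}\sum_t\boldsymbol\lambda[t]Z_t\le{\rm(II)}+\frac{L_{\max}}2\sqrt{\frac{|\mathcal Y|\,d}{N_{\min}}}.\tag{5}$$

**Combining the bounds** With probability at least $1-2\delta$, both (5) and the conclusion of Lemma 1 hold. Insert Lemma 1 and (3) into (1), average over $t$ with weights $\boldsymbol\lambda[t]$, and apply (5). This proves Theorem 1. $\blacksquare$

## Appendix B. Proof of Theorem 2

Only (5) required $\boldsymbol\lambda$ to be fixed. We replace it using a standard Chernoff bound. The variables
$$V_t=\frac{2N_{\mathcal S_t}}{d^2}\,(Z_t-\mathbb EZ_t)_+^2$$
are independent, and (BD) applied to $Z_t$ gives $\mathbb P(V_t>u)\le e^{-u}$. So for $0<\theta<1$,
$$\mathbb Ee^{\theta V_t}\le1+\int_0^\infty\theta e^{\theta u}e^{-u}\,du=1+\frac{\theta}{1-\theta}\le e^{\theta/(1-\theta)}.$$
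Put $a=\sqrt{\log(1/\delta)}$ and $\theta=a/(a+\sqrt T)$. By Markov's inequality,
$$\mathbb P\Big(\sum_tV_t>(a+\sqrt T)^2\Big)\le\exp\big(a\sqrt T-a(a+\sqrt T)\big)=\delta.$$
Outside this event, Cauchy–Schwarz gives, for all $\boldsymbol\lambda$ at once,
$$
L_{\max}\sum_t\boldsymbol\lambda[t](Z_t-\mathbb EZ_t)
\le L_{\max}\,d\sqrt{\sum_t\frac{\boldsymbol\lambda[t]^2}{2N_{\mathcal S_t}}}\,\big(a+\sqrt T\big)
\le{\rm(II)}+L_{\max}\,d\sqrt{\frac T{2N_{\min}}},
$$
where the last step uses $\sum_t\boldsymbol\lambda[t]^2\le1$. By (4), this yields (5) for every $\boldsymbol\lambda$, with the stated additional term. The bounds are then combined as in Appendix A. $\blacksquare$
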